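\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Nrand}{N_{\mathrm{rand}}}
\newcommand{\Probe}{\textsc{Probe}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Deterministic Rates for $(\delta,\epsilon)$-Stationarity\\ at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the dimension-free deterministic complexity of finding a $(\delta,\epsilon)$-stationary point of a non-convex function with an $L$-Lipschitz $p$th derivative. For every $p\ge1$, with initial gap $\gamma$ and $\kappa=L\delta^p/\epsilon$, the number of $p$th-order queries needed is
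\[
\Theta\Big(\frac{\gamma}{\delta\epsilon}\,\kappa^{\frac{2}{3p+1}}\,(\log 2\kappa)^{\frac{p+1}{3p+1}}\Big).
\]
Randomized algorithms can save at most the logarithmic factor. In particular, the $\epsilon^{-3/2}\delta^{-1/2}$ rate of Cutkosky, Mehta and Orabona for second-order smooth objectives improves to $\tilde O(\epsilon^{-9/7}\delta^{-3/7})$ with Hessian queries, and no local information improves it further. The upper bound comes from a bisection over cones. The matching lower bound comes from an adversary who makes almost every useful gradient cost a full binary search.
\end{abstract}

\section{Introduction}

A point is $(\delta,\epsilon)$-stationary if some average of the gradients within distance $\delta$ of it has norm at most $\epsilon$. This notion goes back to \citet{goldstein}. It has been the standard goal in non-smooth non-convex optimization since \citet{zhang20} showed that it can be reached at a rate independent of the dimension. The online-to-non-convex conversion of \citet{cmo} reaches it with $O(\epsilon^{-3}\delta^{-1})$ stochastic gradients, which is optimal. \citet{korn-a} recently proved that exact gradients do not improve this rate for zero-respecting algorithms.

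\citet[Section 6]{cmo} also found that the notion is useful for \emph{smooth} objectives, where it can be much cheaper than finding one small gradient. With exact gradients, they obtain a randomized $O(\epsilon^{-5/3}\delta^{-1/3})$ rate when the gradient is Lipschitz. When the Hessian is Lipschitz too, they obtain a deterministic $\tilde O(\epsilon^{-3/2}\delta^{-1/2})$ rate. For fixed $\delta$, the second exponent is that of cubic-regularized Newton \citep{np}, although no Hessian is ever computed. This leads to two questions. How much further can one go by using the higher derivatives that are assumed to exist? And what does determinism cost, given that it is exponentially expensive without smoothness \citep{korn-b,dingyuan}?

In this paper, we answer both questions at every order of smoothness. Suppose that the $p$th derivative is $L$-Lipschitz, and let $\kappa=L\delta^p/\epsilon$. An algorithm may have to decrease the objective by $\delta\epsilon$ as many as $\gamma/(\delta\epsilon)$ times, where $\gamma$ is the initial gap. We show that each decrease costs $\kappa^{2/(3p+1)}$ queries, up to a logarithmic factor. This is also the cost of minimizing a \emph{convex} function of the same smoothness to accuracy $\delta\epsilon$, starting at distance $\delta$ from a minimizer. For deterministic algorithms, non-convexity multiplies this cost by a fractional power of $\log\kappa$, and we determine that power.

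Our contributions are as follows:
\begin{itemize}
\item A deterministic $p$th-order algorithm with complexity $O\big(\frac{\gamma}{\delta\epsilon}\kappa^{2/(3p+1)}(\log 2\kappa)^{(p+1)/(3p+1)}\big)$. For $p=2$ this is $\tilde O(\epsilon^{-9/7}\delta^{-3/7})$. No bound on the lower-order derivatives is needed.
\item A matching lower bound for all deterministic algorithms, including the power of the logarithm. Already for $p=1$ this gives a new answer, $\Theta\big(\gamma\sqrt{L\log 2\kappa}\,\epsilon^{-3/2}\delta^{-1/2}\big)$.
\item A lower bound with the same polynomial part for all randomized algorithms. Both lower bounds allow the algorithm to see derivatives of every order.
\end{itemize}
We also derive two consequences:
\begin{itemize}
\item Up to a threshold set by $\delta$, finding $k$ nearby gradients that average to norm $\epsilon$ costs the same as finding one gradient of norm $\epsilon\sqrt k$.
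\item For $p=1$, deterministic algorithms are slower than randomized ones by a factor $\Theta(\sqrt{\log 2\kappa})$. No such gap exists for finding one small gradient \citep{cdhs}.
\end{itemize}

\section{Definitions and Setup}

Fix an integer $p\ge1$. The constants $c,C>0$ and those in $O,\Omega,\Theta$ depend only on $p$, and may change from line to line. Norms are Euclidean norms or the induced operator norms, and $B(x,r)$ is the closed ball.

Let $\F_p(L,\gamma)$ be the class of $C^p$ functions $F:\R^d\to\R$, for any $d$, such that $\nabla^pF$ is $L$-Lipschitz and $F(0)-\inf F\le\gamma$. The degree-$p$ Taylor polynomial $M_x$ of such a function at $x$ satisfies
\begin{equation}\label{eq:taylor}
|F(y)-M_x(y)|\le \tfrac L2\|y-x\|^{p+1},\qquad \|\nabla F(y)-\nabla M_x(y)\|\le L\|y-x\|^{p}.
\end{equation}

\subsection{$(\delta,\epsilon)$-Stationary Points}

\begin{Definition}
A \textbf{$(\delta,\epsilon)$-certificate} of size $k$ for $x$ consists of points $y_1,\dots,y_k\in B(x,\delta)$ and weights $\alpha_i\ge0$, summing to one, such that $\|\sum_i\alpha_i\nabla F(y_i)\|\le\epsilon$. It is \textbf{centered} if $\sum_i\alpha_iy_i=x$. A point is \textbf{$(\delta,\epsilon)$-stationary} if it has a $(\delta,\epsilon)$-certificate.
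\end{Definition}

\citet{cmo} ask for more: a centered certificate with equal weights on distinct points. Our bounds hold for both definitions. The lower bounds exclude all certificates. The algorithms produce centered $(\delta',\epsilon')$-certificates with $\delta'<\delta$ and $\epsilon'<\epsilon$. To equalize the weights, round them to rationals, split each point into distinct nearby points, and translate all points slightly to restore the mean. Since $\nabla F$ is continuous, the result is a $(\delta,\epsilon)$-certificate.

\subsection{Oracle Complexity}

A $p$th-order query at $x$ returns $M_x$, which includes the value $F(x)$. Let $\Ndet$ be the least number of queries with which a deterministic algorithm can output a $(\delta,\epsilon)$-stationary point of every $F\in\F_p(L,\gamma)$. Define $\Nrand$ in the same way for randomized algorithms that succeed with probability at least $2/3$. Our lower bounds hold for every \emph{local} oracle, meaning one whose answer at $x$ is the same for any two functions that agree near $x$.

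\begin{Theorem}\label{thm:main}
There is a constant $C$ such that, if $\kappa=L\delta^p/\epsilon\ge1$ and $\gamma\ge C\delta\epsilon$, then
\[
\Ndet=\Theta\Big(\frac{\gamma}{\delta\epsilon}\,\kappa^{\frac{2}{3p+1}}(\log 2\kappa)^{\frac{p+1}{3p+1}}\Big)
\qquad\text{and}\qquad
\Nrand=\Omega\Big(\frac{\gamma}{\delta\epsilon}\,\kappa^{\frac{2}{3p+1}}\Big).
\]
\end{Theorem}

At $\kappa=1$ both expressions reduce to $\gamma L^{1/p}\epsilon^{-1-1/p}$, the cost of finding one gradient of norm $\epsilon$ \citep{birgin,cdhs}. It will be convenient to write the deterministic rate as $\frac{\gamma}{\delta\epsilon}T_\star\log2\kappa$, where
\[
T_\star=\big(\kappa/\log^p2\kappa\big)^{2/(3p+1)}.
\]

\subsection{Related Work}

The exponent $2/(3p+1)$ is the optimal one in convex optimization \citep{ms,gasnikov,ass,garg}. The analyses of the convex algorithms compare function values at distant points by convexity, and so do not apply here. Our algorithm minimizes over small balls, as in \citet{ball}. Searches along a segment have been combined with acceleration by \citet{hss} and, for higher-order convex methods, by \citet{an}.

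Bisection along a segment was used to find $(\delta,\epsilon)$-stationary points by \citet{davis} and \citet{jordan}. The latter obtain a deterministic $\tilde O(\epsilon^{-3}\delta^{-1})$ rate for Lipschitz functions, with logarithmic dependence on the smoothness constant. Our bisection is an algorithmic form of the multidirectional mean value inequality of \citet{cl}.

For deterministic algorithms on non-smooth functions, \citet{jordan} and \citet{tianso} prove lower bounds that grow with the dimension. \citet{korn-b} and \citet{dingyuan} make the growth exponential. We borrow from \citet{jordan} the idea of hiding a descent direction behind small affine patches around the queries. For smooth functions, the patches can be defeated by bisection. The new task is to force the algorithm to pay for many separate bisections.

Our chain function is a variant of that of \citet{cdhs}, and the random rotation argument follows their work and \citet{ws}. Our randomized instance has a two-level chain structure and uses a separating direction, as does the non-smooth instance of \citet{korn-a}. For $p=1$, first-order oracles and centered certificates, the randomized lower bound can also be deduced from the recent $\epsilon^{-7/4}$ lower bounds \citep{zhou,zhang26} and \citet[Proposition 15]{cmo}. That reduction gives neither the bounds for $p\ge2$ nor the logarithm.

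\section{From Segments to Cones}

The online-to-non-convex conversion learns an update $\Delta$ from gradients taken along the segment from $x$ to $x+\Delta$. If $F$ fails to decrease along this segment, then some gradient $g$ on it has $\ip g\Delta\ge0$. However, $g$ may be very large, and then it teaches the learner little.

We replace the endpoint of the segment by a ball $B(x+\Delta,\rho)$, on which one Taylor polynomial is accurate. If no point of this ball improves on $x$, we look in the cone between $x$ and the ball for a gradient at which
\[
\varphi(g)=\ip g\Delta-\rho\|g\|
\]
is almost nonnegative. The extra margin $\rho\|g\|$ pays for the learner's step, however large $g$ is. The cone may be far too long for one Taylor polynomial. But the balls shrink as we bisect it, so the Taylor errors are summable.

For $\tau\in(0,1]$, let $D(y,\tau)=B(y+\tau\Delta,\tau\rho)$. The routine $\Probe(y,\tau)$ returns a minimizer of $M_{y+\tau\Delta}$ over $D(y,\tau)$. It uses two queries, one at the center and one at the minimizer.

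\begin{algorithm}[ht]
\caption{Cone Search}\label{alg:cone}
\begin{algorithmic}
\STATE \textbf{Input:} a previously queried point $x$, a vector $\Delta$, a radius $\rho$
\STATE Set $x^+=\Probe(x,1)$. If $F(x^+)\le F(x)-L\rho^{p+1}$, \textbf{return} the \emph{move} $x^+$
\STATE Set $y_0=x$, $W=\|\Delta\|+\rho$ and $Q=\lceil2\log_2(W/\rho)\rceil$
\FOR{$j=1,\dots,Q$}
\STATE Set $y'=\Probe(y_{j-1},2^{-j})$ and $y''=\Probe(y',2^{-j})$
\STATE Set $y_j=y_{j-1}$ if $F(y')-F(y_{j-1})\ge F(y'')-F(y')$, and $y_j=y'$ otherwise
\ENDFOR
\STATE \textbf{Return} a \emph{witness} $w$ that maximizes $\varphi(\nabla M_{y_Q}(w))$ over $B(y_Q,2^{-Q}W)$
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:cone}
Algorithm~\ref{alg:cone} returns a point within distance $W$ of $x$. A move costs two queries. A witness $w$ costs $2+4Q$ queries and satisfies $\varphi(\nabla F(w))\ge-5L\rho^{p+1}$.
\end{Lemma}
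\begin{proof}
The query counts are immediate. The distance bound follows from $\|x^+-x\|\le W$ and $\|y_j-y_{j-1}\|\le2^{-j}W$. Let $\Gamma=L\rho^{p+1}$, and define the true and estimated slopes
\[
s(y,\tau)=\frac{\min_{D(y,\tau)}F-F(y)}{\tau},\qquad \hat s(y,\tau)=\frac{F(\Probe(y,\tau))-F(y)}{\tau}.
\]
By \eqref{eq:taylor}, $s\le\hat s\le s+\tau\Gamma$. In particular, $s(x,1)\ge-2\Gamma$ if no move is returned.

In round $j$ we have $y''\in D(y',2^{-j})\subset D(y_{j-1},2^{1-j})$. Hence
\[
\hat s(y_{j-1},2^{-j})+\hat s(y',2^{-j})=2^j\big(F(y'')-F(y_{j-1})\big)\ge2s(y_{j-1},2^{1-j}).
\]
The algorithm keeps the half with the larger estimate, so $s(y_j,2^{-j})\ge s(y_{j-1},2^{1-j})-2^{-j}\Gamma$. Summing over $j$ gives $s(y_Q,2^{-Q})\ge-3\Gamma$.

For the analysis only, continue the loop forever with exact minimizers of $F$ in place of probes. There is no further loss, and $y_j$ converges to some $y_\infty\in B(y_Q,2^{-Q}W)$. Since $F$ is $C^1$, the slopes $s(y_j,2^{-j})$ converge to $\varphi(\nabla F(y_\infty))$, which is therefore at least $-3\Gamma$.

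Finally, $\varphi$ is $W$-Lipschitz. So on $B(y_Q,2^{-Q}W)$, the functions $\varphi(\nabla F)$ and $\varphi(\nabla M_{y_Q})$ differ by at most $WL(2^{-Q}W)^p\le WL(\rho^2/W)^p\le\Gamma$. Maximizing the second in place of the first loses at most $2\Gamma$.
\end{proof}

\subsection{Guarantees for Smooth Non-Convex Functions}

Algorithm~\ref{alg:main} passes the witnesses to online gradient descent with normalized gradients. A move is cheaper than a witness by a logarithmic factor, so an epoch allows more moves than witnesses. This balance is the source of the fractional power of the logarithm.

\begin{algorithm}[ht]
\caption{Learning the Update from Witnesses}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} an accuracy $\epsilon$ and an integer $T\ge1$
\STATE Set $\rho=(\epsilon\sqrt T/(8L))^{1/p}$, $\eta=5L\rho^p$ and $P=\lceil T\log2T\rceil$. Set $x=0$ and query it
\LOOP
\STATE Begin an epoch: set $\Delta=0$ and $t=0$
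\WHILE{fewer than $P$ moves have been made in this epoch}
\STATE Run Algorithm~\ref{alg:cone} on $(x,\Delta,\rho)$
\IF{it returns a move $x^+$}
\STATE Set $x=x^+$
\ELSE
\STATE Increase $t$ by one, call the witness $w_t$, and query $g_t=\nabla F(w_t)$
\STATE Set $\lambda_t=\rho/(\eta+\|g_t\|)$ and replace $\Delta$ by $\Delta-\lambda_tg_t$
\STATE If $t=T$, \textbf{return} $\bar w=\sum_{i=1}^T\lambda_iw_i\big/\sum_{i=1}^T\lambda_i$
\ENDIF
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
For $F\in\F_p(L,\gamma)$, Algorithm~\ref{alg:main} stops after
\begin{equation}\label{eq:count}
O\big(\gamma L^{1/p}(\epsilon\sqrt T)^{-1-1/p}+T\log2T\big)
\end{equation}
queries. The witnesses of the last epoch, with weights proportional to $\lambda_t$, form a centered $(6P\rho\sqrt T,\frac{15}{16}\epsilon)$-certificate of size $T$ for $\bar w$.
\end{Theorem}
\begin{proof}
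Fix an epoch, and let $\Delta_t$ be the value of $\Delta$ before its $t$th update. Lemma~\ref{lem:cone} gives $\ip{g_t}{\Delta_t}\ge\rho\|g_t\|-\rho\eta$. Since $\lambda_t\|g_t\|=\rho-\lambda_t\eta\le\rho$,
\[
\|\Delta_{t+1}\|^2-\|\Delta_t\|^2=-2\lambda_t\ip{g_t}{\Delta_t}+\lambda_t^2\|g_t\|^2\le2\lambda_t\rho\eta-\lambda_t\rho\|g_t\|=3\lambda_t\rho\eta-\rho^2.
\]
The right side is at most $2\rho^2$. Thus $W\le3\rho\sqrt T$ and $Q=O(\log2T)$ in every call. All witnesses of an epoch lie within $3P\rho\sqrt T$ of its starting point, which gives the radius of the certificate.

Now sum the display over the last epoch. With $\Lambda=\sum_t\lambda_t$, the AM--GM inequality gives
\[
\Big\|\sum_{t=1}^T\lambda_tg_t\Big\|^2\le3\rho\eta\Lambda-T\rho^2\le\frac{9\eta^2\Lambda^2}{4T}=\Big(\frac{15}{16}\epsilon\Lambda\Big)^2.
\]
There are at most $\gamma/(L\rho^{p+1})$ moves in total, and hence at most $1+\gamma/(PL\rho^{p+1})$ epochs. Each epoch costs $O(P+T\log2T)=O(P)$ queries. This proves \eqref{eq:count}.
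\end{proof}

\begin{Corollary}\label{cor:upper}
Suppose $\kappa\ge1$ and $\gamma\ge\delta\epsilon$. Set $T=\max(1,\lfloor cT_\star\rfloor)$ for a small constant $c$. Then Algorithm~\ref{alg:main} finds a $(\delta,\epsilon)$-stationary point in $O(\frac{\gamma}{\delta\epsilon}T_\star\log2\kappa)$ queries.
\end{Corollary}

This is the upper bound in Theorem~\ref{thm:main}. For $p=1$, every step has a closed form. For $p=2$, a probe is a trust-region subproblem, and the witness maximizes a concave function over a ball. For $p\ge3$, we bound only the number of queries.

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
If $T=1$, the certificate has radius zero. Otherwise its radius is at most $C\delta\kappa^{-1/p}T^{(3p+1)/(2p)}\log2T$. Since $\kappa^{1/p}=T_\star^{(3p+1)/(2p)}\log2\kappa$, this is less than $\delta$ for small $c$. In both cases $T=\Theta(T_\star)$. The first term of \eqref{eq:count} equals
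\[
\frac{\gamma}{\delta\epsilon}\,\kappa^{1/p}\,T^{-(p+1)/(2p)}=\Theta\Big(\frac{\gamma}{\delta\epsilon}T_\star\log2\kappa\Big),
\]
and it dominates the second.
\end{proof}

\section{Lower Bounds}

Rescaling the argument and the value of $F$ shows that $\Ndet$ and $\Nrand$ depend only on $\kappa$ and $\gamma/(\delta\epsilon)$. They are nondecreasing in both. So we may work in any convenient units.

\begin{Theorem}\label{thm:det}
For all integers $K\ge1$ and $T\ge C$, there are parameters with $\gamma/(\delta\epsilon)=O(K)$ and $\kappa=O(T^{(3p+1)/2}\log^pT)$ for which $\Ndet=\Omega(KT\log T)$.
\end{Theorem}

\begin{Theorem}\label{thm:rand}
For all integers $K,T\ge1$, there are parameters with $\gamma/(\delta\epsilon)=O(K)$ and $\kappa=O(T^{(3p+1)/2})$ for which $\Nrand\ge KT$.
\end{Theorem}

The lower bounds in Theorem~\ref{thm:main} follow by taking $K=\lfloor c\gamma/(\delta\epsilon)\rfloor$, with $T=\lfloor cT_\star\rfloor$ and $T=\lfloor c\kappa^{2/(3p+1)}\rfloor$ respectively. If this $T$ is too small, then $\kappa=O(1)$. In that case we first multiply $\delta$ by a large constant, which only makes the problem easier.

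\subsection{Building Blocks}

Fix a $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $0\le\omega'\le2$. Let $\Psi(a)=\omega(|a|-1)$ and $\sigma(a)=\int_0^a\omega(5-|b|)\,db$. Then $|\sigma|\le5$, $0\le\sigma'\le1$, and $\sigma(a)=a$ on $[-4,4]$. For $a\in\R^n$, with the convention $a_0=4$, define the chain
\[
h_n(a)=-\sum_{i=1}^n\Psi(a_{i-1})\big(5\sign(a_{i-1})+\sigma(a_i)\big).
\]

\begin{Lemma}\label{lem:chain}
The function $h_n$ is $C^\infty$ and has the following properties.
\begin{enumerate}
\item $|h_n|\le10n$ and $\|\nabla^{p+1}h_n\|\le C$.
\item If $a_j=0$ for all $j\ge i$, then the summands with index greater than $i$ vanish near $a$.
\item All first partial derivatives of $h_n$ are nonpositive everywhere.
\item If $a_n=0$, let $i(a)$ be the first $i\ge1$ with $|a_i|\le3$. Then $\partial_{i(a)}h_n\le-1$ on $B(a,1)$.
\end{enumerate}
\end{Lemma}
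\begin{proof}
Each summand is at most $10$ in absolute value, has bounded derivatives, and depends on at most two consecutive coordinates. So the $(p+1)$st derivative along a unit vector $v$ is at most $C\sum_i(v_{i-1}^2+v_i^2)\le2C$ in absolute value. This proves part 1, since the norm of a symmetric tensor is attained on the diagonal. Part 2 holds because $\Psi$ vanishes near zero. Next,
\[
-\partial_ih_n(a)=\Psi(a_{i-1})\sigma'(a_i)+\omega'(|a_i|-1)\big(5+\sign(a_i)\sigma(a_{i+1})\big),
\]
where the second term is absent for $i=n$. Both terms are nonnegative. For $i=i(a)$, every $a'\in B(a,1)$ has $|a'_{i-1}|\ge2$ and $|a'_i|\le4$, so the first term equals one there.
\end{proof}

The next lemma is the source of the logarithm. It builds, online, a bounded function that appears to decrease in a fixed direction $e$ at every query. The appearance fails only where the algorithm has spent $m$ queries in one small region. The Lipschitz constant must not grow with $m$, even after such a failure.

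\begin{Lemma}\label{lem:patch}
Let $e\in\R^d$ be a unit vector, $\rho>0$, $m\ge1$ an integer, and $r=\rho2^{-m}/(128m)$. Suppose that points $x_1,x_2,\dots$ arrive one at a time. On seeing $x_n$, one can label it \textbf{sparse} or \textbf{crowded} and choose a $C^\infty$ function $S_n$ so that:
\begin{enumerate}
\item $|S_n|\le\rho$, $\|\nabla^{p+1}S_n\|\le C(m/r)^p$, and $\|\nabla S_n\|\le G$ for an absolute constant $G$.
\item $S_n=S_{n-1}$ near each of $x_1,\dots,x_{n-1}$.
\item If $i\le n$ and $x_i$ is sparse, then $\nabla S_n=-e$ on $B(x_i,r)$.
\item If $x_n$ is crowded, then at least $m$ indices $i\le n$ satisfy $\|x_i-x_n\|<\rho/4$.
\end{enumerate}
\end{Lemma}

We also need a cutoff whose derivatives do not grow with the number of points.

\begin{Lemma}\label{lem:cutoff}
For any $P$ points in $\R^d$ and any $m\ge1$, there is a $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals one near each point, is supported within distance $m(1+\log4P)$ of the points, and satisfies $\|\nabla^j\chi\|\le Cm^{-j}$ for $1\le j\le p+1$.
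\end{Lemma}

Both lemmas are proved in Appendix~\ref{app:patch}.

\subsection{Deterministic Algorithms}

The hard function contains a slow chain with $K$ links, each of length about $\delta$. Each link is hidden from the algorithm for $Tm$ queries, by canceling its slope near those queries. Near a sparse query, the function from Lemma~\ref{lem:patch} supplies a replacement slope in the direction $e$. Near a crowded query, a second, fast chain supplies a slope of order $\sqrt T$ in some other direction. The algorithm can create only $T$ crowded regions per link, and averaging $T$ such slopes cannot make them small.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Set
\[
\rho=T^{1/(2p)},\quad m=\lfloor\tfrac12\log_2\rho\rfloor,\quad P=Tm,\quad N=KP,\quad \delta=P\rho\sqrt T,\quad \epsilon=\tfrac14.
\]
Take $r$ and $G$ from Lemma~\ref{lem:patch}, and let $A=2G+1$. We have $r\ge\sqrt\rho/(128m)$ and $m=\Theta(\log T)$. So for large $T$,
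\begin{equation}\label{eq:scales}
m(1+\log4P)\le r\le\rho/2\qquad\text{and}\qquad\rho\le\delta/2.
\end{equation}
Consider a deterministic algorithm that makes fewer than $N$ queries in dimension $d=3N+1$. We may assume that it queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. We treat $x_N$ as one more query, and split the $N$ queries into $K$ consecutive \emph{phases} of length $P$.

\medskip\noindent\textbf{The adversary.}
Fix a unit vector $e$. We extend it to an orthonormal family $e,u_1,\dots,u_N,z_1,\dots,z_K$ as the queries arrive. On seeing $x_n$, choose $u_n$ orthogonal to $x_1,\dots,x_n$, and obtain $S_n$ from Lemma~\ref{lem:patch}. At the end of phase $k$, choose $z_k$ orthogonal to all queries so far, and let $\chi_k$ be the cutoff of Lemma~\ref{lem:cutoff} for the queries of that phase. The dimension is large enough for all of these choices. Let $U$ and $Z$ be the matrices with columns $u_i$ and $z_k$. The final function is
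\begin{align*}
F(x)&=A\sqrt T\rho\,h_N(U^\top x/\rho)+S_N(x)+A\delta\,h_K(Z^\top x/\delta)+A\sum_{k=1}^Kq_k(x),\\
q_k(x)&=\Psi\big(\ip{z_{k-1}}x/\delta\big)\,\sigma\big(\ip{z_k}x\big)\,\chi_k(x),
\end{align*}
where the first factor of $q_1$ is taken to be one.

We check that the adversary can answer each query when it is asked. Suppose $x_n$ is in phase $k$. Then $x_n$ is orthogonal to $u_j$ for $j\ge n$, and to $z_j$ for $j\ge k$. So the following hold near $x_n$:
\begin{itemize}
\item The first term of $F$ involves only $u_1,\dots,u_n$, and $S_N=S_n$.
\item For $j>k$, both $q_j$ and the $j$th summand of $h_K$ vanish.
\item $q_k(x)=\Psi(\ip{z_{k-1}}x/\delta)\ip{z_k}x$. This cancels the part of the $k$th summand of $\delta h_K$ that depends on $z_k$.
\end{itemize}
What remains involves only objects that have already been chosen. Hence $x_1,\dots,x_N$ is the run of the algorithm on $F$.

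\medskip\noindent\textbf{Smoothness and gap.}
By \eqref{eq:scales}, $\chi_k$ is supported within distance $r$ of the queries of phase $k$. So on the support of $q_k$ we have $|\ip{z_j}x|\le r<\delta$ for all $j\ge k$. On the support of $q_{k'}$ with $k'>k$, we have $|\ip{z_{k'-1}}x|\ge\delta$. The $q_k$ therefore have disjoint supports. They satisfy $|q_k|\le5$, $\|\nabla^{p+1}q_k\|\le C$, and
\begin{equation}\label{eq:gradq}
\|\nabla q_k(x)-\theta_k(x)z_k\|\le C/m\qquad\text{for some }\theta_k(x)\in[0,\chi_k(x)].
\end{equation}
Since $\sqrt T\rho^{-p}=1$ and $m\le r$, we get $\|\nabla^{p+1}F\|\le C$. Since $N\rho\sqrt T=K\delta$, we get $|F|\le CK\delta$. Thus $\gamma/(\delta\epsilon)=O(K)$ and $\kappa=O(\delta^p)=O(T^{(3p+1)/2}\log^pT)$.

\medskip\noindent\textbf{Counting the crowded regions.}
Let $\mathcal B=B(x_N,\delta)$. Since $\ip{z_K}{x_N}=0$, we can define $k=i(Z^\top x_N/\delta)$ as in Lemma~\ref{lem:chain}. If $k\ge2$, then $|\ip{z_{k-1}}y|\ge2\delta$ for all $y\in\mathcal B$.

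Let $X$ be the set of crowded queries of phase $k$ within distance $r$ of $\mathcal B$. Each has at least $m$ queries, made no later than itself, at distance less than $\rho/4$. These all belong to phase $k$. Indeed, if $k\ge2$, they satisfy $|\ip{z_{k-1}}{\cdot}|\ge2\delta-r-\rho/4>0$, whereas queries of earlier phases are orthogonal to $z_{k-1}$.

Let $Y$ be a maximal subset of $X$ whose points are at least $\rho/2$ apart. The open balls of radius $\rho/4$ around the points of $Y$ are disjoint, so $|Y|\le P/m=T$. Every point of $X$ is within $\rho/2$ of $Y$.

\medskip\noindent\textbf{A separating direction.}
All queries are orthogonal to $u_N$, so we can define $I=\{i(U^\top y/\rho):y\in Y\}$. Let
\[
v=e+z_k+\frac1{\sqrt T}\sum_{i\in I}u_i,\qquad\text{so that }\|v\|\le\sqrt3.
\]
For $y\in\mathcal B$, parts 3 and 4 of Lemma~\ref{lem:chain}, together with \eqref{eq:gradq}, give
\[
\ip{\nabla F(y)}v\le-A\,\mathbf 1\{\dist(y,Y)\le\rho\}+\ip{\nabla S_N(y)}v-A\big(1-\chi_k(y)\big)+C/m.
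\]
The second term is always at most $2G=A-1$. We claim that the first three terms sum to at most $-1$. If $\chi_k(y)=0$, the third term is $-A$. Otherwise $y$ is within distance $r$ of a query of phase $k$. If that query is sparse, the second term is $-1$. If it is crowded, it lies in $X$, so $\dist(y,Y)\le r+\rho/2\le\rho$ and the first term is $-A$.

For large $T$, we conclude that $\ip{\nabla F}v\le-1/2$ throughout $\mathcal B$. Every average of gradients over $\mathcal B$ then has norm at least $1/(2\sqrt3)>\epsilon$. So $x_N$ is not $(\delta,\epsilon)$-stationary, and $\Ndet\ge N=KTm$.
\end{proof}

\subsection{Randomized Algorithms}

The adversary above depends on the queries, so Theorem~\ref{thm:rand} needs a different function. We describe it here and give the full proof in Appendix~\ref{app:rand}.

The function consists of $K$ blocks, each a row of $T$ coordinates joined by springs. A spring exerts no force until it is stretched by one unit, so a query reveals at most one new coordinate. The last coordinate of each block switches on the next block. It is slowed down by a factor $\sqrt T$, so that the first unfinished block stays active throughout a ball of radius $\Theta(T^{3/2})$. On that ball, raising all coordinates of the block together decreases the function at rate $\Omega(T^{-1/2})$ per unit length.

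For $p=1$, the logarithm really is a price of determinism. Appendix~\ref{app:sep} checks, by combining known techniques, that a randomized algorithm avoids it. Together with Theorem~\ref{thm:main}, this gives $\Ndet/\Nrand=\Theta(\sqrt{\log2\kappa})$.

\section{Bounds for Small Certificates}

The algorithms of \citet{cmo} and Algorithm~\ref{alg:main} exhibit their certificates. One may want a small one, since it is cheaper to verify. The trade-off is as follows.

\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $1\le k\le T_\star$ be an integer. The deterministic complexity of outputting a point together with a $(\delta,\epsilon)$-certificate of size at most $k$ is $\Theta\big(\gamma L^{1/p}(\epsilon\sqrt k)^{-1-1/p}\big)$.
\end{Corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $T$ equal to the smaller of $k$ and the value in Corollary~\ref{cor:upper}. Then $T=\Theta(k)$, the radius is less than $\delta$, and the first term of \eqref{eq:count} still dominates.

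For the lower bound, let $F(x)=2\epsilon\sqrt k\rho\,h_N(U^\top x/\rho)$, with $\rho=(C\epsilon\sqrt k/L)^{1/p}$ and $N=\lfloor c\gamma/(\epsilon\sqrt k\rho)\rfloor$. Then $F\in\F_p(L,\gamma)$. Against an algorithm with fewer than $N$ queries, choose the columns $u_n$ as in the proof of Theorem~\ref{thm:det}, with $u_N$ also orthogonal to the points of the certificate. By Lemma~\ref{lem:chain}, the gradients at these points have norm at least $2\epsilon\sqrt k$ and nonnegative pairwise inner products. Their weighted average has squared norm at least $4\epsilon^2k\sum_i\alpha_i^2\ge4\epsilon^2$.
\end{proof}

\section{Conclusion}

We have determined the deterministic complexity of $(\delta,\epsilon)$-stationarity at every order of smoothness, and the randomized complexity up to a factor $(\log2\kappa)^{(p+1)/(3p+1)}$. With Hessians, the second-order smooth rate of \citet{cmo} improves from $\epsilon^{-3/2}\delta^{-1/2}$ to $\epsilon^{-9/7}\delta^{-3/7}$, and these exponents are optimal for the class. With values and gradients alone, their assumption of a Lipschitz Hessian can be dropped, and a deterministic algorithm then pays a factor $\Theta(\sqrt{\log2\kappa})$ over $\epsilon^{-3/2}\delta^{-1/2}$.

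Two questions remain. We do not know whether randomization removes the logarithm for $p\ge2$. For $p\ge3$, we also do not know whether the optimal rate can be attained without minimizing non-convex polynomials globally over balls.

\appendix

\section{Proofs of Lemmas~\ref{lem:patch} and~\ref{lem:cutoff}}\label{app:patch}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Let $b=\rho/(32m)$ and $r_\ell=b2^{-\ell}$, so that $r=r_m/4$. Write $d_{ij}=\|x_i-x_j\|$.

\medskip\noindent\textbf{Labels.}
At time $n$, form the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $d_{ij}\le8b$. Label $n$ sparse if its component has at most $m$ vertices, and crowded otherwise. Labels never change. If $n$ is crowded, it belongs to a connected set of $m$ vertices. These lie within distance $8b(m-1)<\rho/4$ of $x_n$, which proves part 4.

A \emph{piece} is a component of the subgraph induced by the sparse vertices. Distinct pieces are more than $8b$ apart. A crowded arrival does not change the pieces. If $n$ is sparse, then every vertex of its component is sparse, because components only grow. That whole component is then a new piece, formed from $n$ and some old pieces. In particular, every piece has at most $m$ vertices.

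\medskip\noindent\textbf{Heights.}
We give each sparse vertex $i$ a permanent number $a_i$. We maintain the following invariant for all $i,j$ in a piece of size $\ell$:
\begin{equation}\label{eq:inv}
|a_i-\ip e{x_i}|\le b-r_\ell,\qquad|a_i-a_j|\le2(d_{ij}-r_\ell)_+.
\end{equation}
Both conditions weaken as $\ell$ increases.

Suppose that a sparse arrival $n$ creates a piece of size $\ell$. Its old vertices satisfy \eqref{eq:inv} with $\ell-1$ in place of $\ell$. Within one old piece, this is the invariant. For $i,j$ in different old pieces, it follows from $|a_i-a_j|\le d_{ij}+2b\le2(d_{ij}-b)$.

We need $a_n$ to lie in the interval with center $\ip e{x_n}$ and radius $b-r_\ell$. For each old vertex $i$ of the piece, we also need it to lie in the interval with center $a_i$ and radius $2(d_{in}-r_\ell)_+$. Since $r_{\ell-1}=2r_\ell$, we have
\begin{align*}
|a_i-a_j|&\le2(d_{ij}-2r_\ell)_+\le2(d_{in}-r_\ell)_++2(d_{jn}-r_\ell)_+,\\
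|a_i-\ip e{x_n}|&\le b-2r_\ell+d_{in}\le(b-r_\ell)+2(d_{in}-r_\ell)_+.
\end{align*}
So the intervals meet pairwise, and therefore have a common point. Let $a_n$ be such a point.

\medskip\noindent\textbf{A smooth function for each piece.}
When a piece $\cC$ is created, let $V$ be the span of $e$ and its points, so $\dim V\le m+1$. Define a function $s$ on a subset of $V$ by
\[
s(x)=\begin{cases}a_i-\ip ex&\text{if }\|x-x_i\|\le2r\text{ for some }i\in\cC,\\0&\text{if }\|x-x_i\|\ge2b\text{ for all }i\in\cC.\end{cases}
\]
The balls around $x_i$ and $x_j$ in the first case are at distance $(d_{ij}-r_m)_+$. By \eqref{eq:inv}, $s$ is well defined, $3$-Lipschitz and bounded by $b$ on their union. The two cases are at distance at least $b$, so $s$ is $3$-Lipschitz on its whole domain. Extend $s$ to a $3$-Lipschitz function on $V$ \citep{mcshane}, and truncate its values to $[-b,b]$.

Next, fix an even $C^\infty$ probability density supported on $[-1,1]$. Let $\mu$ be the product of $\dim V$ copies of it in orthonormal coordinates on $V$, each scaled by $r/\sqrt{\dim V}$. Then $\mu$ is supported in the ball of radius $r$. A partial derivative of $\mu$ of order $j\le p$ has $L^1$ norm at most $C(\sqrt{\dim V}/r)^j$. So its $j$th derivative along a unit vector has $L^1$ norm at most $C(\dim V/r)^j$. The convolution $\tilde s=s*\mu$ is therefore $3$-Lipschitz, is bounded by $b$, and satisfies
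\[
\|\nabla^{j+1}\tilde s\|\le C(m/r)^j\qquad(0\le j\le p).
\]
It is supported within distance $3b$ of the piece. Since $\mu$ is even, $\tilde s(x)=a_i-\ip ex$ on $V\cap B(x_i,r)$.

Let $\Pi$ be the orthogonal projection onto $V$, and set
\[
S_\cC(x)=\tilde s(\Pi x)\,\omega\big(2-\|x-\Pi x\|^2/b^2\big).
\]
The $j$th derivative of the second factor has norm $O(b^{-j})$. By the product rule, $S_\cC$ satisfies the bounds in part 1. It is supported within distance $\sqrt{11}\,b<4b$ of the piece, and it equals $a_i-\ip ex$ on $B(x_i,r)$ for each $i\in\cC$.

\medskip\noindent\textbf{The sum.}
Let $S_n$ be the sum of $S_\cC$ over the pieces at time $n$. The supports are disjoint, which gives parts 1 and 3. For part 2, there is nothing to prove if $n$ is crowded. Otherwise $S_n-S_{n-1}$ is supported within distance $4b$ of the new piece. An earlier point outside this piece is more than $8b$ away from it, since the piece is a component of the full graph. Near an earlier point $x_i$ inside the piece, both functions equal $a_i-\ip ex$.
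\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
For the points $x_1,\dots,x_P$, let
\[
\nu(x)=\sum_{i=1}^P\exp\Big(1-\sqrt{1+\|x-x_i\|^2/m^2}\Big),\qquad\chi=\omega(4\nu-1).
\]
We have $\nu(x_i)\ge1$, so $\chi=1$ near $x_i$. If $x$ is at distance at least $m(1+\log4P)$ from every $x_i$, then $\nu(x)\le1/4$ and $\chi(x)=0$.

On any line, $\sqrt{1+\|x\|^2}$ has the form $\sqrt{a^2+t^2}$ with $a\ge1$. So its derivatives of each positive order are bounded independently of $d$. It follows that $\|\nabla^j\nu\|\le Cm^{-j}\nu$ for $j\le p+1$. The derivatives of $\chi$ vanish unless $\nu\le1/2$, and the chain rule finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

\subsection{The Chain of Springs}

Set $N=KT$, $\beta=16T$, $\delta=\beta\sqrt T$ and $\epsilon=1/(12\sqrt T)$. Let
\[
\phi(a)=\int_{-\infty}^a\omega(t)\,dt,\qquad\psi(\xi)=\beta\,\phi(5-\xi/\beta).
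\]
The function $\psi$ is nonincreasing and $1$-Lipschitz. It vanishes on $[5\beta,\infty)$, and $\psi(0)\le5\beta$.

Index the coordinates of $x\in\R^N$ by pairs $(k,i)$ with $1\le k\le K$ and $1\le i\le T$, and also by $1,\dots,N$ in lexicographic order. Put $\xi_{k,i}=x_{k,i}$ for $i<T$, and $\xi_{k,T}=x_{k,T}/\sqrt T$. Define
\[
a_{k,i}=\psi(\xi_{k,i})\ \ (i\ge1),\qquad a_{1,0}=0,\qquad a_{k,0}=\psi(0)\big(1-\omega(\xi_{k-1,T}/\beta-1)\big)\ \ (k\ge2),
\]
and
\[
f(x)=\sum_{k=1}^K\Big(a_{k,0}+\sum_{i=1}^T\phi(a_{k,i}-a_{k,i-1}-1)\Big).
\]
Let $f_n(x)=f(x_1,\dots,x_n,0,\dots,0)$.

\begin{Lemma}\label{lem:springs}
The function $f$ is $C^\infty$ and has the following properties.
\begin{enumerate}
\item $f\ge0$, $f(0)\le5K\beta$, $\|\nabla f\|\le C\sqrt N$, and $\|\nabla^jf\|\le C$ for $2\le j\le p+1$.
\item If $|x_j|<1/2$ for all $j\ge n$, then $f=f_n$ near $x$.
\item If $|x_N|<1/2$, there is a vector $v$ with $\|v\|\le\sqrt{2T}$ such that every $y\in B(x,\delta)$ satisfies $\ip{\nabla f(y)}v\le-1/4$ and $\ip yv\le11T\delta$.
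\end{enumerate}
\end{Lemma}
\begin{proof}
All terms are nonnegative, and each block contributes at most $\psi(0)$ at the origin. Each term depends on at most two consecutive coordinates and has bounded derivatives of positive order. Part 1 follows as in Lemma~\ref{lem:chain}.

For part 2, a term that involves a coordinate after $n$ involves only coordinates from $n$ onward. If it is a term $a_{k,0}$, it equals $\psi(0)$ near $x$. If it is a $\phi$ term, then $a_{k,i}-a_{k,i-1}<1$, so it vanishes near $x$. The same is true after the coordinates beyond $n$ are set to zero.

For part 3, let $k$ be the first block with $\xi_{k,T}\le3\beta$ at $x$. On $B(x,\delta)$, each $\xi_{j,T}$ changes by at most $\beta$. So throughout this ball, $\xi_{k,T}\le4\beta$ and $a_{k,0}=0$. Let $v$ be the direction that raises $\xi_{k,1},\dots,\xi_{k,T}$ at unit rate. Its nonzero entries are $1,\dots,1,\sqrt T$.

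Only blocks $k$ and $k+1$ vary along $v$. Block $k+1$, if it exists, is nondecreasing in $a_{k+1,0}$, and $a_{k+1,0}$ is nonincreasing along $v$. So this block contributes at most zero. For block $k$, drop the index $k$ and set $\xi_0=5\beta$, so that $a_0=\psi(\xi_0)$. Write $s_i=-\psi'(\xi_i)=\omega(5-\xi_i/\beta)$. Then $s_0=0$, $s_T=1$, and
\[
-\ip{\nabla f(y)}v\ge\sum_{i=1}^T\omega(a_i-a_{i-1}-1)(s_i-s_{i-1})\ge\sum_{i\in J}(s_i-s_{i-1}),
\]
where $J=\{i:a_i-a_{i-1}\ge2\}$. The second inequality holds because $a_i>a_{i-1}$ implies $s_i\ge s_{i-1}$.

Since $|\psi''|\le2/\beta$, we have $|((\psi')^2)'|\le(4/\beta)|\psi'|$. Integrating gives $s_i^2-s_{i-1}^2\le(4/\beta)(a_i-a_{i-1})_+$. We use this bound for $i\notin J$, and the bound $s_i^2-s_{i-1}^2\le2(s_i-s_{i-1})$ for $i\in J$:
\[
1=\sum_{i=1}^T(s_i^2-s_{i-1}^2)\le\frac{8T}\beta+2\sum_{i\in J}(s_i-s_{i-1}).
\]
As $8T/\beta=1/2$, this proves $\ip{\nabla f(y)}v\le-1/4$.

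Finally, if $i<T$ and $x_{k,i}\ge5\beta+\delta$, then the partial derivative in this coordinate vanishes on $B(x,\delta)$. Set these entries of $v$ to zero, which does not affect the bound just proved. Then $\ip yv\le T(5\beta+2\delta)+4\beta T\le11T\delta$.
\end{proof}

\subsection{Unbounded Queries and Random Rotation}

For a matrix $U\in\R^{d\times N}$ with orthonormal columns $u_1,\dots,u_N$, and $R\ge2\delta$, let
\[
F_U(x)=f(U^\top x)\,\omega(4-\|x\|/R)+\Lambda R\,\phi(\|x\|/R-1).
\]
On $B(0,4R)$ we have $0\le f(U^\top x)\le5K\beta+CR\sqrt N$. So the gradient of the first term is bounded by a number $G_1$ that does not depend on $R$, $d$ or $U$. Set $\Lambda=2G_1+2$.

By the product rule, $\|\nabla^{p+1}F_U\|\le C+C'/R$, where $C'$ does not depend on $R$, $d$ or $U$. Fix $R\ge\max(2\delta,C',88\Lambda T\delta)$. Then $F_U\in\F_p(C+1,5K\beta)$. This gives $\gamma/(\delta\epsilon)=60K$ and $\kappa=O(T^{(3p+1)/2})$.

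\begin{Lemma}\label{lem:notstat}
If $\|x\|\ge5R/2$ or $|\ip{u_N}x|<1/2$, then $x$ is not a $(\delta,\epsilon)$-stationary point of $F_U$.
\end{Lemma}
\begin{proof}
Let $y\in B(x,\delta)$. If $\|x\|\ge5R/2$, then $\|y\|\ge2R$, and the second term of $F_U$ has gradient $\Lambda y/\|y\|$. Hence $\ip{\nabla F_U(y)}{x/\|x\|}\ge\Lambda/2-G_1=1>\epsilon$.

Otherwise $\|y\|\le3R$, so $\nabla F_U(y)=U\nabla f(U^\top y)+\mu y$ for some $\mu\in[0,\Lambda/R]$. Take $v$ from Lemma~\ref{lem:springs} at the point $U^\top x$. Then
\[
\ip{\nabla F_U(y)}{Uv}\le-\frac14+\frac{11\Lambda T\delta}R\le-\frac18.
\]
Every average of these gradients has norm at least $1/(8\sqrt{2T})>\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take $d\ge N+400N^2R^2$, and draw $U$ uniformly at random. Consider an algorithm that makes $N-1$ queries, and fix its random seed. Run it in a simulation where the $n$th query is answered with $f_n$ in place of $f$. Call its queries $x_1,\dots,x_{N-1}$ and its output $x_N$.

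In the simulation, $x_n$ depends only on $u_1,\dots,u_{n-1}$. Given these, each $u_j$ with $j\ge n$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
\[
\Pr\big[\|x_n\|\le5R\text{ and }|\ip{u_j}{x_n}|\ge1/2\big]\le\frac{100R^2}{d-N}\le\frac1{4N^2}.
\]
With probability at least $3/4$, none of these events occurs for any $n\le j\le N$. In that case every simulated answer is the true answer for $F_U$. This follows from part 2 of Lemma~\ref{lem:springs} if $\|x_n\|\le5R$, and from the cutoff if $\|x_n\|>5R$. So the true run also outputs $x_N$, which is not stationary by Lemma~\ref{lem:notstat}. Averaging over the seed, we find a fixed $U$ for which the algorithm fails with probability at least $3/4$.
\end{proof}

\section{Removing the Logarithm by Randomization when $p=1$}\label{app:sep}

This appendix is used only for the comparison of $\Ndet$ and $\Nrand$, and we claim no novelty for it. The algorithm is the conversion of \citet{cmo} with the exponential scaling of \citet{zc}, plus a gradient step as in \citet{even}.

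\begin{Proposition}
If $p=1$, $\kappa\ge1$ and $\gamma\ge\delta\epsilon$, then $\Nrand=O(\frac{\gamma}{\delta\epsilon}\sqrt\kappa)$.
\end{Proposition}
\begin{proof}
Let $T=\lceil\sqrt\kappa\rceil$ and $D=\delta/(32T)$. Starting at the origin, run $\lceil\gamma/(LD^2)\rceil$ consecutive epochs of $T$ steps. In each epoch, start from the current point $x_0$ with $\Delta_1=0$. Draw independent standard exponential variables $s_t$, and set
\[
w_t=x_{t-1}+s_t\Delta_t,\quad g_t=\nabla F(w_t),\quad x_t=w_t-\frac{g_t}L,\quad\Delta_{t+1}=\Pi_{B(0,D)}\Big(\Delta_t-\frac{g_t}{2L}\Big).
\]
Integration by parts gives $\E[F(w_t)-F(x_{t-1})]=\E\ip{g_t}{\Delta_t}$. Smoothness gives $F(x_t)\le F(w_t)-\|g_t\|^2/(2L)$. The regret bound of online gradient descent gives
\[
\sum_t\ip{g_t}{\Delta_t}\le LD^2+\frac1{4L}\sum_t\|g_t\|^2-D\Big\|\sum_tg_t\Big\|.
\]
Summing over all epochs, we find that a uniformly random epoch satisfies
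\[
\E\Big[D\Big\|\sum_tg_t\Big\|+\frac1{4L}\sum_t\|g_t\|^2\Big]\le2LD^2.
\]
So its average gradient has expected norm at most $2LD/T\le\epsilon/16$. The diameter of its points $w_t$ is at most $\sum_t(s_tD+\|g_t\|/L)$, whose expectation is at most $TD+\sqrt{8T}D\le\delta/8$. By Markov's inequality, the average of these points is $(\delta,\epsilon)$-stationary with probability at least $13/16$. The number of queries is $O(T+\gamma T^3/(L\delta^2))=O(\frac{\gamma}{\delta\epsilon}\sqrt\kappa)$.
\end{proof}

\end{document}
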